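# Conditional Lower Bounds for Exact Inference under Every Arc Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in a probabilistic network can be done in time exponential in the treewidth $k$ of the moralised graph. Kwisthout and Bodlaender left open whether particular arc orientations allow much faster algorithms. We give a reduction from 3SAT that works on any prescribed network structure. Assuming a non-uniform form of the Satisfiability Hypothesis, it rules out time $2^{O(k^{1-\varepsilon})}$, up to polynomial factors, on every class of structures with unbounded $k$ and $2^{O(k^{1-\varepsilon})}$ table entries, in each of three cases (variables irrelevant to the query are discarded):

- all variables have at least three values;
- the variables are binary, the in-degree is bounded, and evidence is allowed;
- the variables are binary, the in-degree is bounded, there is no evidence, and no variable except the query dominates more than boundedly many others.

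Dominating variables do allow an algorithm to beat treewidth. To account for them we introduce *bottleneck width*. The third bound holds in terms of this width without the condition on domination, and it is nearly tight when the dominating variables form few chains. Our main tool is a near-linear substitute for the grid minor theorem.

## 1 Introduction

A probabilistic network describes a joint distribution by a directed acyclic graph and one conditional probability table per variable. Clique tree propagation [17] computes its marginals in time exponential in the treewidth of the moralised graph. Kwisthout and Bodlaender [15, 16] derived from a theorem of Marx [18] that, under the Exponential Time Hypothesis (ETH), no algorithm for *all* networks does much better. Their reduction builds its own graph and needs variables of unbounded cardinality. They point out that special structure, in particular in the directions of the arcs, might still be exploited.

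Since then the ETH has been refuted, as reported in [20]. We therefore work with the older Satisfiability Hypothesis (SH) [25], which remains open.

For binary *undirected* models, Chandrasekaran et al. [3] obtained a lower bound on every class of graphs by embedding a planar instance in a grid minor. With current grid theorems [9, 11] this method gives an exponent of about $k^{1/6}$. It cannot go beyond $\sqrt k$, because larger grids need not exist. Routing with congestion two [7] gives near-linear exponents, but needs variables that hold several bits. Neither method deals with prescribed arc directions on binary variables. The difficulty there is that a table must sum to one, so an unobserved variable cannot reject the values of its parents.

We overcome both obstacles; Table 1 summarises the results. For binary networks of bounded in-degree, orientation can improve the exponent by a power of $k$ only through *bottlenecks*: single variables through which all influence of many other variables on the query must pass. We also show that bottlenecks can make inference polynomial at unbounded treewidth.

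| Study | Model | Structures | Assumption | Exponent |
|---|---|---|---|---|
| Marx [18] | CSP, large domains | every class | ETH | $k/\log k$ |
| Kwisthout, Bodlaender [15] | directed, large domains | chosen by the reduction | ETH | $k/\log k$ |
| method of [3], with [11] | undirected, binary | every class | non-uniform SH | $k^{1/6-\varepsilon}$ |
| this paper | directed, at least 3 values | every class | non-uniform SH | $k^{1-\varepsilon}$ |
| this paper | directed, binary, evidence | every class, in-degree $d$ | non-uniform SH | $(k/d)^{1-\varepsilon}$ |
| this paper | directed, binary, no evidence | every class, bounded in-degree | non-uniform SH | $(\text{bottleneck width})^{1-\varepsilon}$ |

*Table 1: Lower bounds at treewidth $k$. The base is the input size in the first two rows. In the others it is 2, and the size restriction of Theorem 3.3 applies.*

Section 2 gives definitions and known results, and Section 3 states our theorems. Section 4 proves the graph-theoretic one, Section 5 applies it to inference, and Section 6 concludes.

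## 2 Preliminaries

A *structure* is a directed acyclic graph $G$ with a domain $\Omega(v)$ for each variable $v$. A *network* $\mathcal B$ adds rational probability tables. We write $N$ for the number of table entries and $\|\mathcal B\|$ for the encoding length.

INFERENCE
**Instance:** A network, a query variable $t$ and a value $x$.
**Output:** $\Pr(t=x)$.

EVIDENCE INFERENCE
**Instance:** A network and a joint value assignment $\mathbf e$ to any set of variables.
**Output:** $\Pr(\mathbf e)$.

Threshold questions are polynomially equivalent to these by binary search. Posterior probabilities are equivalent to the second problem by the chain rule. For INFERENCE, $t$ is part of the structure, and we assume that every variable has a directed path to $t$, since the others are irrelevant.

The *family* of $v$ consists of $v$ and its parents. The *moralised graph* makes every family a clique, and the *skeleton* just forgets directions. The *junction width* is the minimum, over tree decompositions of the moralised graph, of the largest value of $\sum_{v\in\text{bag}}\log_2|\Omega(v)|$.

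Two standard facts will be used. If the in-degree is at most $d$, adding parents to bags shows that moralisation multiplies treewidth plus one by at most $d+1$. If each vertex $v$ is *blown up* to a clique of $b_v$ vertices, with adjacent cliques completely joined, then treewidth plus one becomes the optimal maximum bag weight for the weights $b_v$.

**Definition 2.1 (bottleneck width).** A variable $c$ *dominates* $v\ne c$ if every directed path from $v$ to $t$ contains $c$. Fix $s\ge0$. The set $D$ of *bottlenecks* consists of $t$ and the variables that dominate more than $s$ others. In the undirected graph $G_D$, the family of each $v\notin D$ is a clique, the parents of each $v\in D$ form a clique, and there are no other edges. The *bottleneck width* is $\mathrm{tw}(G_D)$.

If $D=\{t\}$, this differs from the treewidth of the moralised graph by at most one.

**Definition 2.2 (crossed copy).** A *gadget* $X$ is a connected plane graph with four terminals $x_1,x_2,x_3,x_4$ in this order on its outer face. An *$X$-crossed copy* of $H$ is obtained as follows. Subdivide $H$, choose some pairwise disjoint edges, and group them in pairs. Replace each pair $aa',bb'$ by a new copy of $X$ and the edges $ax_1,bx_2,a'x_3,b'x_4$.

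We write $\partial A$ for the set of edges leaving $A$. A set $T$ is *well-linked* if $|\partial A|\ge\min(|A\cap T|,|T\setminus A|)$ for all $A$. "Polylog" means $(\log k)^{O(1)}$. Besides the inequalities of Cheeger and Chernoff we use the following results. The objects they provide can be found in randomised polynomial time.

- **(K1)** A graph of treewidth $k$ has a topological minor with maximum degree 3, $k^{O(1)}$ vertices and treewidth $k/\mathrm{polylog}$ [4]. This minor has a well-linked set of size $k/\mathrm{polylog}$ [5].
- **(K2)** Treewidth $w^{O(1)}$ forces a $w\times w$ grid minor [5].
- **(K3)** Let $Z$ be a set of $z\le g$ vertices, and take a model of the $w\times w$ grid with $w>z(g+2z)$. Suppose no separation of order less than $z$ has $Z$ on one side and a whole row on the other. Then the model of some $g\times g$ subgrid avoids $Z$ and can be extended so that the first $z$ branch sets of its first column each contain a vertex of $Z$ [19, statement 2.1]. (To find it, try every subgrid with a flow computation.)
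- **(K4)** An $n$-vertex $\lambda$-edge-connected multigraph has $O(n^{2\beta})$ cuts of size at most $\beta\lambda$ [12].
- **(K5)** On an even number $n$ of vertices, $O(\log^2n)$ bisections can be chosen adaptively so that, whichever perfect matching across each is returned, the union of the matchings has edge expansion $\Omega(1)$ [13].
- **(K6)** An $n$-vertex graph with edge expansion at least $\alpha$, where $\alpha<1$, and maximum degree $\Delta$ contains as a minor every graph with at most $c\,\alpha^3n/(\Delta^5\log^2n)$ vertices and edges, for a constant $c>0$ [8].
- **(K7)** Bad events on independent variables can all be avoided if, for each of them, the bad events sharing a variable with it have total probability at most $1/4$ [21].

## 3 Approach

A grid minor makes room for every possible crossing, which is why it is small. We make room for crossings only where the host graph forces them.

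**Theorem 3.1 (Crossed Copies).** *For every gadget $X$ there is a constant $c$ such that every graph $G$ of treewidth $k\ge2$ contains as a minor an $X$-crossed copy of every cubic graph $H$ with at most $k/\log^ck$ vertices. A model can be found with high probability in time $|G|^{O(1)}+2^{\mathrm{polylog}}$.*

**Theorem 3.2 (Reduction).** *Consider one of the following settings, each with its width $k$.*

- *(a) INFERENCE; every domain has at least three values; $k$ is the junction width.*
- *(b) EVIDENCE INFERENCE; binary variables; $k$ is the treewidth of the skeleton.*
- *(c) INFERENCE; binary variables; in-degree at most a constant $d$; $k$ is the bottleneck width for a constant $s$.*

*There is a randomised Turing reduction that takes any structure of width $k$ and a 3SAT formula of size at most $k/\mathrm{polylog}$, and decides the formula by exact inference on that structure. It runs in time $N^{O(1)}+2^{\mathrm{polylog}}$. In (c), the hidden constants depend on $d$ and $s$.*

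The SH is equivalent to the statement that 3SAT on formulas of size $m$ has no $2^{O(m^{1-\varepsilon})}$-time algorithm for any $\varepsilon>0$ [20]. An arbitrary class of structures may be sparse or uncomputable, so, as in [3], we need a non-uniform assumption. The *non-uniform SH* is the stronger statement that, for every $\varepsilon>0$ and all sufficiently large $m$, no circuit of size $2^{m^{1-\varepsilon}}$ decides the formulas of size $m$.

**Theorem 3.3 (Inference Lower Bound).** *Assume the non-uniform SH and let $0<\varepsilon<1$. In any setting of Theorem 3.2, take any class of structures with unbounded $k$ and $N=2^{O(k^{1-\varepsilon})}$. No algorithm solves the inference problem on this class in time $2^{O(k^{1-\varepsilon})}\|\mathcal B\|^{O(1)}$.*

Some restriction on $N$ is necessary, because clique tree propagation is polynomial on sufficiently padded inputs. That algorithm nearly matches the bound in (a), and in (b) for bounded in-degree. The next theorem shows that bottlenecks and large in-degrees are real exceptions.

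**Theorem 3.4 (Exploiting Orientation).**

1. *Suppose a binary network has $n$ variables and bottleneck width $k$, and that $h$ of its bottlenecks dominate no other bottleneck. Then INFERENCE takes time $n^h2^{O(k)}\|\mathcal B\|^{O(1)}$. There are structures of in-degree 3 and unbounded treewidth with $h=1$ and $k\le2$.*
2. *For all $m,d\ge2$ there is a binary structure with in-degree at most $4d$ and moralised treewidth $\Omega(md)$ on which EVIDENCE INFERENCE takes time $2^{O(d+m\log d)}\|\math B\|^{O(1)}$.*

For $d\le m$, the second part shows that the exponent $k/d$ in Table 1 is essentially best possible.

## 4 Finding Crossed Copies

We contract parts of the graph until all small sets expand. Each contracted part either has few outgoing edges, or contains a grid in which paths can cross. Expansion then lets random walks avoid each other outside these grids.

Several ingredients are borrowed from the routing literature: well-linked clusterings [5, 7], the grouping of terminals [6], and the use of a separate sparse sample for each round of (K5) [22]. The grid-like minors of [23] are related, but their paths may intersect without room for a gadget.

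By (K1) we may assume that $G$ is connected, has maximum degree 3 and $k^{O(1)}$ vertices, and has a well-linked set $T$ of size $k/\mathrm{polylog}$. We take $k$ large. The following parameters are all polylog, and are chosen in this order:
$$R=\Theta(\log^3k),\quad r=3(R+1),\quad g=r^{O(1)},\quad \kappa,\quad f=3\kappa,\quad \Lambda\ge f .$$
Here $g\ge r$ is large enough for the drawings in Section 4.4. Lemma 4.1 fixes $\kappa$, and Lemma 4.4 fixes $\Lambda$.

### 4.1 Switches

For $A\subseteq C\subsetneq V(G)$, let $p(A)$ count the edges of $\partial C$ with an end in $A$. Call $C$ *linked* if every partition $(A,B)$ of $C$ satisfies $e(A,B)\ge\min(p(A),p(B),\kappa)$. A *switch* is a linked set with $|\partial C|>f$.

**Lemma 4.1.** *For a suitable $\kappa=(rg)^{O(1)}$, let $C$ be a switch and $Z\subseteq\partial C$ with $|Z|\le r$. Then $G[C]$ has a model of the $g\times g$ grid such that the edges of $Z$ end, one each, in the first $|Z|$ branch sets of the first column.*

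*Proof.* Partition $C$ into connected parts with at most $2r$ outgoing edges each, starting from singletons. We first arrange that

$(*)$ every $A\subseteq C$ with $|\partial A|\le2r$ contains at most $4r$ whole parts.

Suppose $A$ violates $(*)$. While $A$ splits a part $Q$ with $|\partial(A\setminus Q)|\le|\partial A|$, replace $A$ by $A\setminus Q$. Since $|\partial(A\setminus Q)|+|\partial(Q\setminus A)|\le|\partial A|+|\partial Q|$, every part that is still split has $|\partial(Q\setminus A)|\le2r$. Take the components of $A$ and of all sets $Q\setminus A$ as the new parts. The set $A$ has at most $2r$ components. The remainders of split parts have at most $2r$ in total, since each sends an edge to $A$. So the number of parts drops, and repeating this gives $(*)$.

Contract the parts, and suppose the result has treewidth $w_0-1$. Removing at most $w_0$ parts then leaves components that each meet at most half of $\partial C$. Group these components and the removed parts into two sides, each meeting at least a third of $\partial C$. At most $2rw_0$ edges join the sides, so $w_0\ge\kappa/(2r)$. By (K2), for suitable $\kappa$ we get a grid model of side greater than $r(g+2r)+5r$ whose branch sets are unions of parts.

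Add the edges of $Z$ to $G[C]$ as pendant edges. We check the condition of (K3) for their outer ends. Suppose a separation of order less than $|Z|$ separates these ends from a row. Move each separator vertex to the side holding most of its edges, but keep the pendant vertices on the first side. Each move cuts at most one edge. We obtain a cut with fewer than $|Z|$ edges, whose second side $B\subseteq C$ contains more than $4r$ whole parts.

If $j$ edges of $Z$ end in $B$, then $e(B,C\setminus B)<|Z|-j\le p(C\setminus B)$. As $C$ is linked, $p(B)\le e(B,C\setminus B)<r$. Hence $|\partial B|\le2r$, contradicting $(*)$. □

A connected set with at most $f$ outgoing edges is called *ordinary*. Below, $\mathrm{vol}$ denotes the sum of degrees.

**Lemma 4.2.** *$V(G)$ can be partitioned into ordinary sets and switches, called clusters, each with at most $\Lambda$ outgoing edges and at most $\Lambda$ vertices of $T$. The multigraph $K$ obtained by contracting the clusters and deleting loops satisfies, for all $U\subseteq V(K)$,*
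$$|\partial U|\ge\min(\mathrm{vol}\,U,\mathrm{vol}\,\overline U,\Lambda)/f .$$

*Proof.* Consider a set with $b>0$ outgoing edges. As long as some piece of it has more than $f$ outgoing edges and is not linked, split that piece along a violating partition. Both halves have smaller boundary than the piece, and the sum of the boundaries grows by less than $2\kappa$. Thus $\sum_C\max(0,|\partial C|-2\kappa)$ strictly decreases, and there are at most $b$ splits. Linked pieces are connected; split the others into components. The final pieces have boundary at most $b$ each, and at most $(2\kappa+1)b\le fb$ in total.

Start with singleton clusters. Suppose a set $U$ of clusters contains at most half of $T$, and has $|\partial U|\le\Lambda$ and $\mathrm{vol}\,U>f|\partial U|$. Repartition its union as above. This decreases $|E(K)|$, so the process stops. The inequality then follows by considering whichever of $U,\overline U$ contains at most half of $T$. No cluster $C$ ever contains more than half of $T$, so $|C\cap T|\le|\partial C|\le\Lambda$. □

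### 4.2 Random walks

Call the edges of $K$ *wires*. Two wires *conflict* if they are equal or have a common ordinary end. A wire conflicts with at most $2f$ wires.

Define a multigraph $L$ of constant maximum degree whose vertices are the wires. For each cluster, place on its wires a constant-degree multigraph of edge expansion at least 1. Also *mark* one wire at each cluster that meets $T$. This marks $k/\mathrm{polylog}$ wires, so $|V(L)|\ge2\Lambda$.

Let $S$ be a set of wires, and let $U$ be the set of clusters having more than half their wires in $S$. At each cluster count the wires in $S$ or the wires outside $S$, whichever are fewer. Let $\mu$ be the sum of these counts. Then $|\partial_KU|\le\mu\le|\partial_LS|$. Moreover $\mathrm{vol}\,U\ge2|S|-\mu$ and $\mathrm{vol}\,\overline U\ge2|\overline S|-\mu$. Lemma 4.2 gives
$$|\partial_LS|\ge\min(|S|,|\overline S|,\Lambda)/f. \tag{1}$$
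If $S$ and $\overline S$ each contain $j$ marked wires, then $U$ and $\overline U$ each contain at least $j-\mu$ vertices of $T$. So $\mu\ge j-\mu$, and
$$|\partial_LS|\ge j/2. \tag{2}$$

**Lemma 4.3.** *There is an $\ell=(f\log k)^{O(1)}$, independent of $\Lambda$, with the following property. The wires can be partitioned into blocks of between $\Lambda$ and $2\Lambda$ wires, and each wire $v$ can be given a random walk $\omega_v$ in $L$, starting at $v$ and with at most $\ell$ vertices, such that*

- *the distribution of the last vertex of $\omega_v$ depends only on the block of $v$, and*
- *$\sum_v\Pr(x\in\omega_v)\le\ell$ for every wire $x$.*

*Proof.* A *core* is a set of at least $\Lambda$ wires inducing a graph of edge expansion $\Omega((f\log k)^{-2})$. We choose disjoint cores one at a time. Let $O$ be the set of wires not yet in a core.

Suppose some $U\subseteq O$ has $|\partial U|<|U|/(2f)$, which a flow computation detects. Split $U$ recursively along cuts of sparsity at most $1/(4f\log_2|V(L)|)$, found spectrally. This cuts at most $|U|/(4f)$ edges, and by Cheeger's inequality the pieces have the required expansion. Their boundaries sum to less than $|U|/f$, so some piece $Y$ has $|\partial Y|<|Y|/f$. By (1), $|Y|\ge\Lambda$, and $Y$ is a new core.

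Eventually $|\partial U|\ge|U|/(2f)$ for all $U\subseteq O$. Use loops to make graphs regular. By the Dirichlet form of Cheeger's inequality, a lazy walk from any wire reaches a core within $\tau=O(f^2\log k)$ steps with probability at least $1-|V(L)|^{-2}$. Run one such walk independently from each wire, stopping at the first core vertex. The uniform distribution is stationary, so each wire is visited by at most $\tau+1$ walks in expectation. With high probability all walks arrive and each wire is visited by $O(\tau)$ of them. Fix these walks.

The walk $\omega_v$ first follows the fixed walk from $v$ to a core $Y$. It then picks $z\in Y$ uniformly, and takes $\tau'$ lazy steps in $L[Y]$, conditioned on ending at $z$. Here $\tau'=(f\log k)^{O(1)}$ is chosen so that all $\tau'$-step transition probabilities are at least $1/(2|Y|)$. The law of this second part is at most twice that of an unconditioned walk, so $\sum_v\Pr(x\in\omega_v)=O(\tau\tau')$. At least $\Lambda$ wires lead to each core; divide them arbitrarily into blocks. □

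Let $\Gamma$ be $L$ with the blocks contracted and loops deleted. It has maximum degree $O(\Lambda)$, and by (1) it is $(\Lambda/f)$-edge-connected. For an edge $e$ of $\Gamma$ joining wires $u$ and $v$, put $q_e(x)=\Pr(x\in\omega_u)+\Pr(x\in\omega_v)$. Define the *interference*
$$I(e,e')=\sum_{x,y\text{ conflicting}}q_e(x)\,q_{e'}(y).$$
By Lemma 4.3, $\sum_{e'}I(e,e')\le I_0$ for every $e$, where $I_0=\Theta(f\ell^2)$.

**Lemma 4.4.** *For suitable polylog values of $\Lambda$ and $1/\rho$, there are disjoint sets $M_1,\dots,M_R\subseteq E(\Gamma)$, with union $M$, such that*

- *each $M_i$ contains at least a $\rho$ fraction of every cut of $\Gamma$, and*
- *$\sum_{e'\in M\setminus\{e\}}I(e,e')\le\theta:=1/(48R)$ for every $e\in M$.*

*Proof.* Let $C$ be a large constant. Call distinct edges *close* if their interference exceeds $\theta/(C\log k)$. An edge is close to at most $\Delta=CI_0\log k/\theta$ others. Independently give each edge colour $i$ with probability $\eta=1/(2R\Delta)$, for each $i\le R$, and otherwise no colour. Let $M_i$ consist of the edges of colour $i$ that are close to no coloured edge.

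The interference of $e$ with the other coloured edges not close to it is a sum of independent terms. Each is at most $\theta/(C\log k)$, and the mean is at most $R\eta I_0\le\theta/6$. Chernoff's bound gives the second property with high probability.

A cut of size $j$ contains $j/(\Delta+1)^2$ edges whose closed neighbourhoods under closeness are disjoint. These edges lie in $M_i$ independently, each with probability at least $\eta/2$. With $\rho=\eta/(4(\Delta+1)^2)$, the first property fails for this cut and colour with probability at most $e^{-\rho j/4}$. Crucially, $\rho$ does not depend on $\Lambda$. Take $\Lambda=\lceil Cf\log k/\rho\rceil$ and sum over all cuts using (K4). □

### 4.3 Territories

An *end* of colour $i$ in a block $P$ is a pair $(e,u)$, where $u\in P$ is an endpoint of $e\in M_i$. Given some ends in $P$, we sample a *star* on them as follows. Draw a centre $z$ from the common final distribution of the walks from $P$. For each end $(e,u)$, draw $\omega_u$ conditioned on ending at $z$. This walk is an *arm* with *label* $e$, and its law is that of $\omega_u$.

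For each block and colour, order the ends cyclically and sample a star, called a *connector*, on each consecutive pair. For each block, also sample a *junction*: a star on one end of each colour. All stars are independent, and each edge labels at most six arms.

A bad event is that two arms, from different stars and with different labels $e,e'$, contain conflicting wires. Its probability is at most $I(e,e')$. The bad events involving one star have total probability at most $6R\theta=1/8$. By (K7) we can fix the stars so that no bad event occurs. The arms through any one wire then all have the same label or all belong to the same star, so there are $O(R)$ of them.

Define a graph $K^*$ whose vertices are the wires, the ordinary clusters, and $R+1$ copies $C^0,\dots,C^R$ of each switch $C$. A wire is adjacent to its ordinary ends and to all copies of its switch ends. The maximum degree is polylog. The *$i$-lift* of a set of wires consists of these wires, their ordinary ends, and the $i$th copies of their switch ends. Connected sets of $L$ have connected lifts.

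For $1\le i\le R$, the *net* $N_{P,i}$ is the $i$-lift of the union of all connector arms whose label is an edge of $M_i$ incident with $P$. Nets are connected, and the nets of blocks adjacent in $M_i$ intersect. The *territory* $\Theta_i$ is the subgraph induced by $\bigcup_PN_{P,i}$. Territories are connected, and they are pairwise disjoint because no bad event occurs. Each vertex of $K^*$ lies in polylog many nets and $0$-lifts of junctions.

Consider the junction of $P$. The $0$-lift of its arm of colour $i$ starts in $\Theta_i$. It meets no other territory, and meets $\Theta_i$ only inside $N_{P,i}$. The centre lies on all arms, and hence in no territory. Delete the territories from the $0$-lift of the junction, and let $J_P$ be the component containing the centre. For every $i$, the set $J_P$ has a neighbour $y_{P,i}\in N_{P,i}$ on the lifted arm of colour $i$.

Greedily choose a set $\mathcal P$ of $k/\mathrm{polylog}$ blocks that contain marked wires and have pairwise disjoint lifted junctions. Call the vertices $y_{P,i}$ with $P\in\mathcal P$ the *points* of $\Theta_i$.

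**Lemma 4.5.** *There is a set $\mathcal P'\subseteq\mathcal P$ of even size $k/\mathrm{polylog}$ such that, for every $i$ and any two disjoint $j$-element subsets of $\mathcal P'$, the territory $\Theta_i$ has at least $j/2$ disjoint paths between their points.*

*Proof.* Suppose a vertex set $Z$ separates $j$ points of $\Theta_i$ from $j$ others. Only $|Z|\cdot\mathrm{polylog}$ blocks have nets meeting $Z$. Deleting the edges of $M_i$ at these blocks separates the two groups of blocks in $(V(\Gamma),M_i)$. By (2) and Lemma 4.4, this takes at least $\rho j/2$ edges. So $|Z|\ge j/\beta$ for some polylog $\beta$.

Cut a spanning tree of each territory into disjoint subtrees, each containing at least $\beta$ and at most polylog points. This is possible because the degrees are polylog. Choose $\mathcal P'$ greedily so that no subtree, in any territory, contains two of its points.

Suppose fewer than $j/2$ vertices meet all paths between two $j$-element sets of these points. More than $j/2$ of the corresponding subtrees on each side are untouched. These vertices therefore separate more than $\beta j/2$ points from as many others, contradicting the first paragraph. Menger's theorem completes the proof. □

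### 4.4 Proof of Theorem 3.1

Apply (K5) to $\mathcal P'$. To match across a bisection, use fresh territories one after another. By Lemma 4.5, each matches at least half of the blocks still unmatched. In total $O(\log^3k)$ territories are used, which determines $R$.

The union of the matchings is a minor of $K^*$, with branch sets $J_P$. After merging parallel edges it has polylog degree and expansion $1/\mathrm{polylog}$. By (K6) it contains $H$ as a minor. Since $H$ is cubic, $K^*$ contains a subdivision $H_1$ of $H$.

Assign to each switch its copies in $H_1$, and the wires having at least two $H_1$-neighbours among these copies. Every other wire of $H_1$ has exactly one neighbour at each end, and we regard it as an edge of $G$. A wire assigned to a switch has at most one further $H_1$-edge, which we realise by the wire itself. Each switch $C$ thus holds a subcubic graph on at most $r$ vertices, attached to the rest by at most $r$ distinct edges of $\partial C$.

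Apply Lemma 4.1 to these edges. Draw the graph held by $C$ in a disc with $O(r^2)$ crossings, with its attachments on the boundary in the order given by the lemma. Subdivide, and replace each crossing by $X$. The result is a plane graph of size $O(r^2)$. For a large enough $g=r^{O(1)}$ it is a minor of the $g\times g$ grid, with its attachments at the start of the first column. Doing this in every switch, and contracting the ordinary clusters, gives an $X$-crossed copy of $H$ as a minor of $G$.

The sets required in Lemmas 4.1 and 4.2 are found by enumerating cuts with polylog many edges, in time $2^{\mathrm{polylog}}$. All other steps take polynomial time. □

## 5 Complexity of Inference

### 5.1 A source problem

Let $H'$ be a subdivided cubic multigraph. Its degree-3 vertices are *branch vertices*, and its subdivided edges are *links*. A *tensor network* on $H'$ has a bit at each end of each link. It assigns a rational $2\times2$ matrix to each link and a rational function of three bits to each branch vertex. Its *value* is the sum, over all bits, of the product of these functions.

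A function of three bits is *binding* if, for each of its first two arguments, some linear combination of the two slices obtained by fixing that argument is an invertible matrix. Equality and parity are binding. The next lemma uses changes of basis in the style of Valiant [26], and the known correspondence between binding tensors and unital algebras (see [2]). Crossover gadgets in grid minors are used similarly in [1].

**Lemma 5.1.** *There is a gadget $X$, cubic except for terminals of degree 2, with the following property. From a 3SAT formula of size $m$ one can construct a cubic graph $H$ of size $O(m)$. Let $H'$ be a subdivision of an $X$-crossed copy of $H$, with any given binding functions at its branch vertices. Suppose that, given link matrices and $b$, one can evaluate the network for some matrices within $2^{-b}$ of them, in time polynomial in $b$ and the input. Then the formula can be decided in polynomial time.*

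*Proof.* First suppose every branch vertex carries $E$, the indicator that exactly one bit is 1. A triangle of three copies of $E$, with identity matrices, computes odd parity. A negation on one leg gives even parity, and a Hadamard matrix on each leg then gives a multiple of equality.

The usual planar circuit of three XOR gates and three fan-outs exchanges two bits. Building it from these triangles gives $X$. Each crossing then just multiplies the value by a nonzero constant.

Reduce the formula in linear size to 1-in-3SAT [24], repeating clauses so that each variable occurs at least three times. Represent a clause by $E$ and a variable by a cycle of equalities. This gives $H$, and integer matrices on $H'$ for which the value is nonzero exactly when the formula is satisfiable.

Now view a binding function as a bilinear map $F$, with $F(u_0,\cdot)$ and $F(\cdot,v_0)$ invertible. Complete $z_0=F(u_0,v_0)$ to a basis $z_0,z_1$. Define $u_1,v_1$ by $F(u_1,v_0)=F(u_0,v_1)=z_1$. After multiplying $u_1,v_1,z_1$ by $\delta$, the coordinates of $F(u_1,v_1)$ are $O(\delta)$. Exchanging $z_0$ and $z_1$ then gives $E+O(\delta)$.

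These changes of basis can be absorbed into the link matrices. With $\log(1/\delta)$, and then $b$, polynomially large, we obtain the integer value above with error less than $1/2$. □

In each construction below, the probability computed is a polynomial of polynomially bounded degree in certain parameters, and all parameter values in $[0,1]$ give valid tables. We can therefore evaluate it at *any* rational point, by interpolating along the line through that point and the centre of the cube.

### 5.2 Three values

*Proof of Theorem 3.2(a).* Reserve one value $\bot$ of each variable $v$, and let other values encode $b_v=\lfloor\log_2(|\Omega(v)|-1)\rfloor\ge\frac12\log_2|\Omega(v)|$ bits. Blowing up the moralised graph accordingly gives treewidth at least $k/2-1$. By Theorem 3.1, the blow-up has a subgraph $H'$ as in Lemma 5.1, since a subcubic minor is a topological minor.

Put each link matrix on one edge of its link, and identities on the other edges. Assign each edge to a variable whose family contains both of its bits. A variable takes the value $\bot$ if a parent does. Otherwise it draws its bits uniformly. It keeps them with probability equal to the product of its assigned matrix entries, and else takes $\bot$.

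Every variable reaches $t$. So $\Pr(t\ne\bot)$ is $2^{-|V(H')|}$ times the value of the network with equality at the branch vertices. Apply Lemma 5.1. □

### 5.3 Binary variables with evidence

*Proof of Theorem 3.2(b).* A *collider* on a link is an inner vertex at which both arcs of the link point inwards. We first find $H'$ in the skeleton with a collider on every link.

A *ladder* is a 4-cycle $a_1a_2b_2b_1$, together with an entry adjacent to $a_1,b_1$ and an exit adjacent to $a_2,b_2$. Any two consecutive edges of the cycle lie on a path from entry to exit. In an acyclically oriented subdivision the cycle has a sink, so some such path has a collider.

Insert a ladder into every edge of $H$ and of $X$. Append one at each terminal of $X$, its free end becoming the terminal. Apply Theorem 3.1 to these enlarged graphs, obtaining a subgraph of the skeleton. In each ladder keep one path from entry to exit. If the ladder's cycle takes part in a crossing, let the path use that crossing; otherwise let it contain a collider. Ladders inside gadgets are never crossed.

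If a gadget has lost one of its two crossing lines, replace it by a path through it for the other line. If it has lost both, delete it. Every path into a gadget passes through an appended ladder, and hence through a collider. What remains is the required $H'$.

Let the tables ignore all arcs outside $H'$. A vertex with an outgoing arc in $H'$ is the XOR of its parents in $H'$, or a fair coin if it has none. Every sink of $H'$ is observed to be 1. At one collider per link, the probability of this observation is given by the link matrix. At every other sink, it is the indicator that the parents agree.

Up to a known power of 2, $\Pr(\mathbf e)$ is the value of a network with equality or parity at each branch vertex. Apply Lemma 5.1. □

### 5.4 Binary variables without evidence

We now have neither a spare value nor observations. Instead we use the identity
$$\Pr(x_v\mid\text{parents})=[x_v=0]+(2x_v-1)\Pr(v=1\mid\text{parents}), \tag{3}$$
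a signed decomposition like those used for noisy-MAX tables [10]. We call $v$ *passive* in the first term and *active* in the second. We also need induced subgraphs, which we obtain by Korhonen's sparsification argument [14].

**Lemma 5.2.** *Let $X$ be as in Lemma 5.1. Let a graph have bounded degree and treewidth $k$, and let $H$ be cubic of size at most $k/\mathrm{polylog}$. The graph has an induced subgraph obtained from a subdivided $X$-crossed copy of $H$ by replacing some branch vertices with triangles. Every link has at least three inner vertices.*

*Proof.* Colour the vertices with constantly many colours, so that vertices of equal colour are at distance greater than 13. Process the colours in turn, maintaining an induced subgraph.

In the current subgraph, contract the ball of radius 6 around each vertex of the current colour. This loses a constant factor of treewidth. Take a subcubic subgraph by (K1). In each ball, keep only a minimal connected vertex set containing the ends of the at most three edges used there. Such a set induces a path, a subdivided claw, or a triangle with a possibly trivial path attached at each corner. The subcubic subgraph is still a minor.

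At the end the treewidth is $k/\mathrm{polylog}$, and every ball of radius 6 lies in a set of this form. Contracting the triangles gives a subcubic graph whose degree-3 vertices are at distance at least 5. Apply Theorem 3.1 to it. The subdivision found is induced, because a chord would join two degree-3 vertices. Expand the triangles again, keeping only two corners where a link passes through. □

*Proof of Theorem 3.2(c).* **Preparing the structure.** For each $c\in D$, add a variable $c'\notin D$ that has the parents of $c$ as parents and $c$ as its only child. Summing out $c'$ turns tables on the new structure into tables on the old one.

Next, while some $v\notin D$ has exactly one child $u$, and $u\notin D$, contract $v$ into $u$. We will only use tables in which the probability of 1 is a product of functions of single parents. Such a table can be realised before the contraction: $v$ supplies some of the factors, and $u$ multiplies the others by $x_v$.

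Each contracted class is dominated by its last variable, so it has at most $s+1$ members, and in-degrees stay bounded. Now every $q\ne t$ has two children or a child in $D$. This includes $q\in D$, since a variable dominating a bottleneck is a bottleneck.

The arcs with head outside $D$ form a graph of treewidth $\Omega(k)$. Indeed, take a tree decomposition of it, undo the contractions, and add to each bag the parents of its members outside $D$. This gives a decomposition of a graph containing $G_D$. By (K1), these arcs contain a subcubic graph $S$ of treewidth $k/\mathrm{polylog}$.

For each $q\ne t$, choose a set $C(q)$ of at most three children. It must include the children of $q$ in $S$, and must have at least two members or a member in $D$. Put $K_q=\{q\}\cup C(q)$. Let $G^+$ be the graph on the variables outside $D$ formed by the cliques $K_q\setminus D$.

The graph $G^+$ has bounded degree. In $S$, the bottlenecks are pairwise non-adjacent, and each has at most three neighbours, which form a clique in $G^+$. So $\mathrm{tw}(G^+)\ge\mathrm{tw}(S)$ for large $k$. Let $W$ be the vertex set that Lemma 5.2 provides in $G^+$.

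**The polynomial.** Use the tables
$$\Pr(c=1\mid\text{parents})=\lambda_c\prod_{q:\,c\in C(q)}\nu_{qc}^{\,x_q},$$
with $\lambda_t=1$ and $0^0=1$. Expand every $q\ne t$ by (3). Let $y_q$ indicate that $q$ is active, and put $y_t=1$. The sums over the $x_q$ separate, giving
$$\Pr(t=1)=\sum_y\prod_{q\ne t}g_q(y),\qquad
g_q(y)=\begin{cases}1&\text{if }y_q=0,\\[2pt] \lambda_q\Big(\prod_{c\in C(q)}\nu_{qc}^{\,y_c}-1\Big)&\text{if }y_q=1.\end{cases}$$

Multiply $\lambda_q$ by a common indeterminate for all $q\notin W\cup\{t\}$, and extract by interpolation the coefficient of its highest possible power. This *pins* $y_q=1$ outside $W$. Each $g_q$ has its own parameters, and now depends only on the clique $K_q\cap W$. If at most one member of $C(q)$ lies in $W$, then some member is pinned, by the choice of $C(q)$.

For $|K_q\cap W|\le2$ we can realise the following factors. Parameters $\nu$ that are not mentioned equal 1.

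1. $q\notin W$, and at most one member of $C(q)$ is in $W$. Take $\lambda_q=1$, and $\nu=2$ at a pinned child. Then $g_q=1$.
2. $q\notin W$, and two members $u,v$ are in $W$. Take $\lambda_q=-1$ and $\nu_{qu}=\nu_{qv}=0$. Then $g_q=\mathrm{OR}(y_u,y_v)$.
3. $q\in W$, and no member is in $W$. With $\nu=2$ at a pinned child, $g_q=\lambda_q^{y_q}$.
4. $q\in W$, and one member $c$ is in $W$. With $\nu=\gamma$ at a pinned child, $g_q$ is the matrix with rows $(1,1)$ and $\lambda_q(\gamma-1,\ \gamma\nu_{qc}-1)$. The second row can be chosen freely.

Every edge of $G^+[W]$ outside the triangles carries a factor of type 2 or type 4, and at most one of type 4. If it has one of type 2, we make its type 4 factor independent of $y_c$, so that the edge carries OR. Otherwise we call the edge *free*, and by default give it an invertible matrix. Scaling $\lambda_q$ puts an arbitrary weight on $y_q=1$ for each inner vertex $q$ of a link.

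**Branch vertices.** A branch vertex that was not replaced by a triangle carries equality. A triangle carries the product of those $g_q$ for which $K_q$ contains at least two of its corners.

Pin one corner. The choices above then put an invertible matrix on the opposite edge, so the determinant of this slice is a nonzero polynomial in the parameters of these factors. The three determinants have bounded degree and boundedly many parameters. Hence some bounded integers make all three nonzero, and the triangle's function is binding.

**Links.** Take three consecutive inner vertices of a link. If one of the two edges between them is free, it and the weights at its ends realise any matrix with nonzero entries, up to a scalar. Otherwise both edges carry OR, and weights $\alpha,\lambda,\beta$ on the three vertices give
$$\begin{pmatrix}\lambda&\lambda\beta\\ \lambda\alpha&(1+\lambda)\alpha\beta\end{pmatrix}.$$
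Up to a scalar, this is any invertible matrix with nonzero entries. The rest of the link contributes fixed invertible matrices. So, up to a known nonzero scalar, the link realises a matrix within $2^{-b}$ of any given one, with parameters of polynomial length. Lemma 5.1 applies. □

### 5.5 The lower bound and the algorithms

*Proof of Theorem 3.3.* Suppose such an algorithm exists. For a structure of width $k$ in the class, hard-wire the structure into the reduction of Theorem 3.2. This gives a randomised circuit of size $2^{O(k^{1-\varepsilon})}$ for formulas of size $m=k/\mathrm{polylog}$. Amplify the success probability and fix the random bits. The size is less than $2^{m^{1-\varepsilon/2}}$ for large $k$, contradicting the non-uniform SH. □

*Proof of Theorem 3.4.* **Part 1.** Expand each bottleneck by (3), regarding $t$ as active. For each set of active bottlenecks, all factors lie on cliques of $G_D$. The corresponding term is therefore computable in time $2^{O(k)}\|\mathcal B\|^{O(1)}$.

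Suppose a passive bottleneck $c$ dominates an active one, and let $Q$ be the set of variables dominated by $c$. Their children lie in $Q\cup\{c\}$, and the factor of $c$ ignores its parents. Sum out $Q$ in reverse topological order. Each factor sums to 1 until the first active bottleneck is reached, whose factor sums to 0.

So only subtrees of the dominator tree that contain $t$ contribute. Each is determined by its extent along the $h$ paths from $t$ to the lowest bottlenecks, so there are at most $n^h$ of them.

For the example, take a path $c_1\to\dots\to c_{m^2}=t$. For each $i\le m^2-m$, add a parentless variable $r_i$ with children $c_i$ and $c_{i+m}$. The skeleton has an $m\times m$ grid minor. With $s=0$ the bottlenecks are $c_2,\dots,c_{m^2}$, so $h=1$. The graph $G_D$ consists of the edge $c_1r_1$ and the cliques $\{c_{i-1},r_{i-m},r_i\}$, with undefined members omitted. Its treewidth is at most 2.

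**Part 2.** Start from an arbitrarily oriented $m\times m$ grid. For each edge create sets $S_0,\dots,S_d$, each of $d$ parentless variables, and variables $c_1,\dots,c_d$, where $c_i$ has parents $S_{i-1}\cup S_i$. For each grid vertex create a sink. Its parents are the sets $S_0$ of its outgoing edges and the sets $\{c_1,\dots,c_d\}$ of its incoming edges.

For each edge, the moralised graph has $d$ disjoint paths from $S_0$ to $\{c_1,\dots,c_d\}$. The $i$th runs through the $i$th members of $S_0,\dots,S_{i-1}$ and ends at $c_i$. Contracting these paths gives the $d$-fold blow-up of the grid's line graph as a minor. So the treewidth is $\Omega(md)$.

Treat the evidence as indicator factors. For one edge, sum out $S_1,\dots,S_d$ to obtain a function $M(\mathbf x,\mathbf c)$ of the values of $S_0$ and of the $c_i$. Expand by (3), and group the terms by the least $i$ for which $c_i$ is passive. In that group no factor joins $S_{i-1}$ to $S_i$, and the earlier $c_j$ occur only in unary factors. So the group is a function of $\mathbf x$ times a function of $\mathbf c$. The same holds for the term in which all $c_i$ are active.

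Thus $M=\sum_{i=1}^{d+1}A_i(\mathbf x)B_i(\mathbf c)$, and all these functions are computable in $2^{O(d)}$ operations. Sum out each sink together with its parents. What remains is a sum over one index of range $d+1$ per grid edge. It can be evaluated row by row in $(d+1)^{O(m)}$ operations. □

## 6 Conclusion

Under the non-uniform SH and the size restriction of Theorem 3.3, no class of structures admits an exponent $k^{1-\varepsilon}$ when all variables have at least three values. The same holds for binary networks of bounded in-degree if evidence is allowed, or if the query is the only bottleneck. The reductions and the crossed copy theorem are unconditional.

For binary networks of bounded in-degree without evidence, bottleneck width $k$ determines the exponent up to a factor $k^{o(1)}$, under the same hypothesis, whenever $h\log n\le k^{1+o(1)}$. When many bottlenecks are incomparable under domination, the lower bound still holds but our algorithm need not match it. We do not determine the exact exponent of such structures. Nor do we determine it for individual binary structures of large in-degree, where we have shown only that the general bound $k/d$ cannot be improved.
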